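\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\snm}{\mathrm{SNM}}
\newcommand{\mnm}{\mathrm{MNM}}
\newcommand{\nm}[1]{\mathrm{NM}_{#1}}
\begin{document}
\title{A Top Cycle Consistent Tournament Rule with Optimal Resistance to Pairwise Manipulation under Partially Transferable Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Top Cycle Consistency at Optimal Selfishness}
\institute{}
\maketitle

\begin{abstract}
A tournament rule selects a possibly random winner from the results of a round robin among $n$ agents. It is 2-$\nm{\lambda}$-$\alpha$ if two agents who fix their match never gain, jointly, more than $\alpha$ plus $\lambda$ times the larger individual sacrifice. Pennock, Schvartzman, and Xue proved that Condorcet consistency forces $\lambda \geq 1-3\alpha$. The best published Condorcet consistent rule for $\alpha=0$ has $\lambda=2$, and it can select an agent outside the top cycle.

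We show that the lower bound is tight for all $\lambda,\alpha\geq 0$, even if the winner must come from the top cycle and the agents outside it may not influence the result. A single monotone, dominant sub-tournament consistent rule is 2-$\nm{\lambda}$-$\alpha$ for every $n$ whenever $\lambda\geq 1-3\alpha$. In particular, the least selfishness at which a top cycle consistent rule prevents all pairwise manipulation is exactly $\lambda=1$. The same rule has the optimal multiplicative guarantee of $3/2$ against pairs, and its winner can be sampled in at most $n$ simple rounds.
\end{abstract}

\section{Introduction}

A tournament records who won each of the $\binom n2$ matches among $n$ agents, and a tournament rule turns this record into a lottery over the agents. A designer wants the lottery to favor strong agents. She also wants it to give no one a reason to throw a match, either alone or by agreement with the opponent.

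The weakest common fairness requirement is Condorcet consistency: an undefeated agent must win. It already conflicts with robustness to pairs who care only about their joint probability of winning~\cite{AK10}. Pennock, Schvartzman, and Xue~\cite{PSX24} therefore considered agents with a selfishness parameter $\lambda$. They call a rule 2-$\nm{\lambda}$-$\alpha$ if the joint gain from fixing a match is at most $\alpha$ plus $\lambda$ times the larger individual sacrifice, and 2-$\nm{\lambda}$ if this holds with $\alpha=0$. Their main lower bound says that Condorcet consistency requires $\lambda\geq 1-3\alpha$, and they conjectured that some monotone, Condorcet consistent rule is 2-$\nm{1}$. Later rules achieved $\lambda=11$~\cite{PSW25} and $\lambda=2$~\cite{DLW26}.

Condorcet consistency, however, says nothing once every agent has lost a match. If three agents beat one another in a cycle and all beat a fourth, the rule of~\cite{DLW26} sometimes selects the fourth. Top cycle consistency (TCC) excludes such outcomes: whenever a group beats everyone outside it, the winner comes from that group. Dominant sub-tournament consistency (DSTC) asks in addition that the outsiders have no effect on the lottery. Every TCC or DSTC rule analyzed in~\cite{PSX24} either needs $\lambda=\Omega(n)$ or is manipulable for all $\lambda$.

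We prove that these stronger requirements cost nothing in resistance to pairs. We introduce the \emph{Iterative Blocker Rule} and show that it is monotone, DSTC, and 2-$\nm{\lambda}$-$\alpha$ for all $\lambda,\alpha\geq0$ with $\lambda\geq1-3\alpha$ (Theorem~\ref{thm:main}). The lower bound of~\cite{PSX24} thus becomes an exact characterization for each of the three fairness notions (Corollary~\ref{cor:frontier}). The case $(\lambda,\alpha)=(1,0)$ gives the conjecture of~\cite{PSX24} with DSTC in place of Condorcet consistency. Under the same rule, no pair can multiply its joint probability by more than $3/2$, which is also optimal.

The rule deletes random agents until someone is undefeated. While some agent has exactly one loss, it may instead stop early in favor of that agent or of the one who beat her. Only members of the top cycle can be selected in this way. Moreover, reversing a match changes the stopping probabilities only when one of the two players is a single deletion away from being undefeated. That deletion leaves enough room in our inequalities to pay for the change.

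\subsection{Related Work}

Altman, Procaccia, and Tennenholtz~\cite{APT09} and Altman and Kleinberg~\cite{AK10} began the study of pairwise manipulation of tournament rules. Our rule is a modification of the Iterative Condorcet Rule from the latter paper. For $\lambda=0$, Schneider, Schvartzman, and Weinberg~\cite{SSW17} showed that the optimal additive error is $1/3$, and Schvartzman et al.~\cite{SWZZ20} attained it with Randomized King of the Hill. Pennock, Schoepflin, and Wang~\cite{PSW25} gave the first Condorcet consistent rule with constant $\lambda$ and introduced the multiplicative notion of non-manipulability.

The closest work is that of Ding, Li, and Wang~\cite{DLW26}. Besides reaching $\lambda=2$, they proved that a different rule, Randomized Death Match, has the optimal multiplicative factor $3/2$. Two ingredients of our argument appear in their paper. First, building on Mik\v{s}an\'ik, Schvartzman, and Soukup~\cite{MSS24}, they classify tournaments by the agents with one loss and reward the ``blockers'' who beat these agents. They add the rewards to geometric scores and spread the unused probability over all agents, whereas we use the rewards as stopping weights in a recursion. Second, their induction for Randomized Death Match finds slack in the sub-tournament where an agent's only loss has been deleted. Our induction uses the same sub-tournament.

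\section{Preliminaries}

\begin{definition}[Tournament and tournament rule]
A tournament $T$ consists of a finite nonempty set of agents and, for each two of them, a choice of which one beats the other. A tournament rule $r$ assigns to each $T$ a probability distribution $r(T)$ on its agents. The probability of agent $i$ is $r_i(T)$.
\end{definition}

We write $T|_D$ for the tournament induced on a set $D$, and $T-v$ for the result of deleting agent $v$, with the convention $r_v(T-v)=0$. The distribution concentrated on $i$ is $e_i$.

\subsection{Fairness Properties}

A nonempty set of agents is \emph{dominant} if each of its members beats each non-member. The smallest dominant set is the \emph{top cycle}.

\begin{definition}[CC, TCC, and DSTC]
A rule $r$ is Condorcet consistent (CC) if $r(T)=e_i$ whenever $i$ is undefeated in $T$. It is top cycle consistent (TCC) if $r(T)$ is always supported on the top cycle. It is dominant sub-tournament consistent (DSTC) if $r_i(T)=r_i(T|_D)$ for every $T$, every dominant set $D$ of $T$, and every $i\in D$.
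\end{definition}

DSTC was introduced in~\cite{PSX24}. Taking $D$ to be the top cycle shows that it implies TCC. In turn TCC implies CC, since an undefeated agent forms a dominant set.

\subsection{Non-manipulability Properties}

Two tournaments are \emph{$\{i,j\}$-adjacent} if they differ exactly in the match between $i$ and $j$. The conditions below range over all ordered pairs $T,T'$ of $\{i,j\}$-adjacent tournaments, on any number of agents.

\begin{definition}[2-$\nm{\lambda}$-$\alpha$ \cite{PSX24}]
For $\lambda,\alpha\geq0$, a rule $r$ is 2-$\nm{\lambda}$-$\alpha$ if
\begin{multline*}
r_i(T')+r_j(T')\leq r_i(T)+r_j(T)\\
+\lambda\max\{r_i(T)-r_i(T'),\,r_j(T)-r_j(T')\}+\alpha .
\end{multline*}
The case $\alpha=0$ is called 2-$\nm{\lambda}$, and the case $\lambda=0$ is called 2-$\snm$-$\alpha$.
\end{definition}

\begin{definition}[2-$\mnm$-$\gamma$ \cite{PSW25}]
For $\gamma\geq1$, a rule $r$ is 2-$\mnm$-$\gamma$ if $r_i(T')+r_j(T')\leq\gamma\,(r_i(T)+r_j(T))$.
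\end{definition}

\begin{definition}[Monotonicity]
A rule $r$ is monotone if $r_i(T')\geq r_i(T)$ whenever $i$ beats $j$ in $T'$.
\end{definition}

\subsection{Tournament Rules}

The Iterative Condorcet Rule (ICR) deletes uniformly random agents until one is undefeated, and selects her. Table~\ref{tab:summary} compares it and other earlier rules with the rule that we now define.

\begin{table}
\caption{Guarantees of some monotone rules. The DSTC and $\lambda$ entries of the first three rows are from~\cite{PSX24}. A dash means that we quote no bound.}
\label{tab:summary}
\centering
\begin{tabular}{l||c|c|c}
Rule & Fairness & 2-$\nm{\lambda}$ & 2-$\snm$-$\alpha$\\ \hline
ICR~\cite{AK10} & DSTC & $\lambda=\Omega(n^2)$ & $\alpha\geq\frac12-o(1)$~\cite{SSW17}\\
Randomized King of the Hill~\cite{SWZZ20} & DSTC & no $\lambda$ & $\alpha=1/3$\\
Randomized Death Match (see~\cite{DLW26}) & DSTC & $\lambda=\Omega(n)$ & $\alpha=1/3$\\
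Pennock, Schoepflin, and Wang~\cite{PSW25} & CC & $\lambda=11$ & --\\
Ding, Li, and Wang~\cite{DLW26} & CC & $\lambda=2$ & --\\ \hline
Iterative Blocker Rule & DSTC & $\lambda=1$ & $\alpha=1/3$
\end{tabular}
\end{table}

Call a tournament \emph{open} if no agent is undefeated. In an open tournament, a \emph{contender} is an agent with exactly one loss, and her \emph{blocker} is the agent who beats her. A \emph{leader} is a contender whose blocker is not a contender. Throughout the paper,
\[
p=\tfrac5{11}.
\]
Each agent $u$ of an open tournament $T$ receives the weight
\[
w_u(T)=\#\{\text{contenders whose blocker is }u\}+p\cdot\mathbf 1[u\text{ is a leader}],
\]
and we put $W(T)=\sum_u w_u(T)$.

\begin{definition}[Iterative Blocker Rule]
The Iterative Blocker Rule (IBR) selects the undefeated agent if there is one. On an open tournament $T$ with $n$ agents it is defined recursively by
\begin{equation}\label{eq:rule}
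\bigl(n+W(T)\bigr)\,r(T)=w(T)+\sum_{v}r(T-v).
\end{equation}
\end{definition}

In other words, a round of IBR declares $u$ the winner with probability $w_u(T)/(n+W(T))$. With the remaining probability it deletes a uniformly random agent and starts again. There are at most $n$ rounds, and the rule does not depend on the names of the agents. Setting $w=0$ would give ICR.

The \emph{type} of an open tournament is its number of contenders.

\begin{lemma}\label{lem:types}
Every open tournament has one of the following forms.
\begin{description}
\item[Type 0.] Here $w=0$ and $W=0$.
\item[Type 1.] The contender $a$ is the leader. With $c$ her blocker, $w=pe_a+e_c$ and $W=1+p$.
\item[Type 2.] The contenders are $a$ and $b$, where $a$ is the leader and is the blocker of $b$. With $c$ the blocker of $a$, $w=(1+p)e_a+e_c$ and $W=2+p$.
\item[Type 3.] The contenders form a dominant 3-cycle. Each has weight $1$, and $W=3$.
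\end{description}
In types 1 and 2, agent $c$ has at least two losses.
\end{lemma}

\begin{proof}
A set of $m$ contenders plays $\binom m2$ internal matches and has $m$ losses in total, so $m\leq3$. If $m=3$, all three losses are internal, which gives a dominant cycle. If $m=2$, let $a$ be the contender who beats the other. Her blocker is then not a contender. The remaining statements follow from the definitions. \qed
\end{proof}

We keep the names $a,b,c$ for these roles.

\begin{theorem}\label{thm:dstc}
IBR is DSTC. In a tournament of type 3, it selects each contender with probability $1/3$.
\end{theorem}

\begin{proof}
Let $D$ be dominant in $T$. We show $r(T)=r(T|_D)$ by induction on $n$. An agent is undefeated in $T$ if and only if she lies in $D$ and is undefeated in $T|_D$, so we may assume that both tournaments are open. Then $|D|\geq3$, and no agent outside $D$ is a contender. Members of $D$ lose only to members of $D$. Hence $w(T)=w(T|_D)$.

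By induction, $r(T-v)$ equals $r(T|_D-v)$ for $v\in D$ and equals $r(T|_D)$ for $v\notin D$. Applying \eqref{eq:rule} to both tournaments gives
\[
(n+W(T))\,r(T)=(|D|+W(T))\,r(T|_D)+(n-|D|)\,r(T|_D),
\]
as required. The second statement follows from DSTC and the symmetry of a 3-cycle. \qed
\end{proof}

\section{Lower Bounds}

We recall the bounds that IBR will match. The first is the theorem of Pennock, Schvartzman, and Xue~\cite{PSX24}, and the second can be found in~\cite{PSW25,DLW26}. Both use the 3-cycle of~\cite{SSW17}. We include the short proof for completeness.

\begin{theorem}[\cite{PSX24,PSW25}]\label{thm:lower}
Let $r$ be a CC rule. If $r$ is 2-$\nm{\lambda}$-$\alpha$, then $\lambda\geq1-3\alpha$. If $r$ is 2-$\mnm$-$\gamma$, then $\gamma\geq3/2$.
\end{theorem}

\begin{proof}
Let $T$ have a dominant 3-cycle, and let $j$ beat $i$ on this cycle. Reversing their match makes $i$ undefeated. The two properties therefore give, respectively,
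\[
1\leq r_i(T)+(1+\lambda)r_j(T)+\alpha
\qquad\text{and}\qquad
1\leq\gamma\,(r_i(T)+r_j(T)).
\]
Summing over the three matches of the cycle gives $3\leq2+\lambda+3\alpha$ and $3\leq2\gamma$. \qed
\end{proof}

\section{Upper Bounds}

\begin{theorem}\label{thm:main}
IBR is monotone, DSTC, and 2-$\mnm$-$3/2$. It is 2-$\nm{\lambda}$-$\alpha$ for all $\lambda,\alpha\geq0$ with $\lambda\geq1-3\alpha$. In particular, it is 2-$\nm{1}$ and 2-$\snm$-$1/3$.
\end{theorem}

Combining this with Theorem~\ref{thm:lower} gives the exact trade-off.

\begin{corollary}\label{cor:frontier}
For $\lambda,\alpha\geq0$, the following are equivalent.
\begin{enumerate}
\item $\lambda\geq1-3\alpha$.
\item Some CC rule is 2-$\nm{\lambda}$-$\alpha$.
\item Some TCC rule is 2-$\nm{\lambda}$-$\alpha$.
\item Some monotone DSTC rule is 2-$\nm{\lambda}$-$\alpha$.
\end{enumerate}
\end{corollary}

From now on $r$ denotes IBR. The proof of Theorem~\ref{thm:main} uses three lemmas, each about a single tournament. They are proved in Appendix~\ref{app}.

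\begin{lemma}[One agent]\label{lem:single}
\begin{enumerate}
\item[(a)] An agent with at least one loss wins with probability at most $5/9$.
\item[(b)] A contender wins with probability at least $2/11$.
\item[(c)] A leader wins with probability at least $1/3$.
\item[(d)] The leader of a tournament of type 2 wins with probability at least $p$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One loss]\label{lem:one}
Suppose that $j$ is the only agent who beats $i$ in $T$, where $T$ need not be open. Put $x=r_i(T)$ and $y=r_j(T)$.
\begin{enumerate}
\item[(a)] We have $x+2y\geq1$, \ $x+y\geq2/3$, \ and \ $2x+y\leq4/3$.
\item[(b)] If $j$ has at most one loss, then $2x+y\leq1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Two losses]\label{lem:two}
Suppose that exactly two agents, $j$ and $k$, beat $i$ in $T$.
\begin{enumerate}
\item[(a)] We have $2r_i(T)+r_j(T)\leq1$.
\item[(b)] If $T$ is open and $k$ is a contender, then $2r_i(T)+r_j(T)\leq2/3$.
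\end{enumerate}
\end{lemma}

Let $T,T'$ be $\{i,j\}$-adjacent, with $j$ beating $i$ in $T$. Denote the gain of $i$, the loss of $j$, and the two joint probabilities by
\begin{align*}
G&=r_i(T')-r_i(T), & S&=r_i(T)+r_j(T),\\
L&=r_j(T)-r_j(T'), & S'&=r_i(T')+r_j(T').
\end{align*}

\begin{proposition}\label{prop:flip}
For every such pair of tournaments,
\begin{equation}\label{eq:four}
G\leq2L,\qquad L\leq2G,\qquad 2S'\leq3S,\qquad 2S\leq3S'.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on the number $n$ of agents. Let $s$ and $t$ be the numbers of losses of $i$ and $j$, respectively, to agents outside $\{i,j\}$. Exchanging $i$ with $j$ and $T$ with $T'$ exchanges $G$ with $L$ and $S$ with $S'$. This preserves \eqref{eq:four}, so we may assume $s\leq t$.

If an agent outside $\{i,j\}$ is undefeated, all four quantities are zero. If $s=0$, then $i$ is undefeated in $T'$, so $G=1-r_i(T)$, $L=r_j(T)$, and $S'=1$. In this case $L\leq G$ and $S\leq S'$, and Lemma~\ref{lem:one}(a) gives $G\leq2L$ and $2S'\leq3S$. This includes the base case $n=2$.

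We may now assume that $1\leq s\leq t$ and that $T,T'$ are both open. For each agent $v$, let $G_v,L_v,S_v,S'_v$ be the corresponding quantities for $T-v$ and $T'-v$. They satisfy \eqref{eq:four}. For $v\notin\{i,j\}$ this is the induction hypothesis. For $v\in\{i,j\}$ the two tournaments coincide, so $G_v=L_v=0$ and $S_v=S'_v\geq0$.

Next we compare weights. Agent $i$ is not a contender in $T$, and $j$ is not a contender in $T'$. So in either tournament, every contender blocked by $i$ or $j$ lies outside $\{i,j\}$. Such agents have the same results in both tournaments. Therefore
\[
w_i(T')=w_i(T)+\delta,\qquad w_j(T)=w_j(T')+\varepsilon,
\]
where $\delta=p\cdot\mathbf 1[i\text{ is the leader of }T']$ and $\varepsilon=p\cdot\mathbf 1[j\text{ is the leader of }T]$. Put
\[
N=n+W(T),\quad N'=n+W(T'),\quad \zeta=N'-N,\quad F=w_i(T)+w_j(T').
\]
Equation \eqref{eq:rule} gives
\begin{align}
N'r_i(T')-Nr_i(T)&=\delta+\sum_vG_v, &
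Nr_j(T)-N'r_j(T')&=\varepsilon+\sum_vL_v,\label{eq:GL}\\
N'S'&=F+\delta+\sum_vS'_v, &
NS&=F+\varepsilon+\sum_vS_v.\label{eq:S}
\end{align}

\medskip\noindent\emph{Case 1: $s\geq2$.}
Neither $i$ nor $j$ is a contender in either tournament, so $\zeta=\delta=\varepsilon=0$. Since $F\geq0$, summing the inequalities for the deleted tournaments gives \eqref{eq:four}.

\medskip\noindent\emph{Case 2: $s=t=1$.}
In passing from $T$ to $T'$, agent $i$ replaces $j$ as a contender. The type does not change, so $\zeta=0$. If $\delta=\varepsilon$, then \eqref{eq:four} again follows by summation. Otherwise, by symmetry, let $\delta=p$ and $\varepsilon=0$. Summation still gives $L\leq2G$ and $2S\leq3S'$.

For the other two inequalities, let $\ell$ be the blocker of $j$ in $T$. Then $j$ is undefeated in $T-\ell$ and loses only to $i$ in $T'-\ell$. Thus $S_\ell=1$, and Lemma~\ref{lem:one}(a) gives
\[
2L_\ell-G_\ell=2-2r_j(T'-\ell)-r_i(T'-\ell)\geq\tfrac23 .
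\]
Dropping the nonnegative terms with $v\neq\ell$, we obtain
\[
N(2L-G)\geq\tfrac23-p>0,\qquad N(3S-2S')\geq1-2p>0 .
\]

\medskip\noindent\emph{Case 3: $s=1$ and $t\geq2$.}
Here $\varepsilon=0$, and the contenders of $T'$ are those of $T$ together with $i$. Let $k$ be the blocker of $i$ in $T'$. By Lemma~\ref{lem:types} there are two possibilities.
\begin{enumerate}
\item[(A)] Agent $k$ is not a contender. Then $i$ is the leader of $T'$ and $\delta=p$. Either $T'$ has type 1 and $\zeta=1+p$, or $T'$ has type 2 and $\zeta=1$.
\item[(B)] Agent $k$ is a contender. Then $\delta=0$ and $\zeta\in\{1,1-p\}$.
\end{enumerate}
In both, $\zeta>0$ and $\delta\leq\zeta r_i(T')$. In (A) the latter follows from Lemma~\ref{lem:single}(c) and (d), because $(1+p)/3\geq p$. Rearranging \eqref{eq:GL} and \eqref{eq:S} now gives
\begin{align*}
NG&=\delta-\zeta r_i(T')+\sum_vG_v\leq\sum_vG_v,\\
NL&=\zeta r_j(T')+\sum_vL_v\geq\sum_vL_v,\\
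NS'&=F+\delta-\zeta S'+\sum_vS'_v\leq F+\sum_vS'_v\leq\tfrac32NS .
\end{align*}
Hence $G\leq2L$ and $2S'\leq3S$.

For the reverse inequalities, write $\Psi=2r_i(T)+r_j(T)$. The same equations give
\begin{align}
N'(2G-L)&=2\delta-\zeta\Psi+\sum_v(2G_v-L_v),\label{eq:rev1}\\
N'(3S'-2S)&=F+3\delta-2\zeta S+\sum_v(3S'_v-2S_v).\label{eq:rev2}
\end{align}
Every term of the two sums is nonnegative. Agent $i$ is undefeated in $T'-k$ and loses only to $j$ in $T-k$. Agent $j$ still has a loss in $T-k$, since $t\geq2$. So Lemmas~\ref{lem:one}(a) and~\ref{lem:single}(a) give
\begin{align*}
2G_k-L_k&=2-\bigl(2r_i(T-k)+r_j(T-k)\bigr)\geq\tfrac23,\\
3S'_k-2S_k&=3-\bigl(2r_i(T-k)+r_j(T-k)\bigr)-r_j(T-k)\geq\tfrac{10}9 .
\end{align*}
Also $2S=\Psi+r_j(T)\leq\Psi+\frac59$.

In (A), Lemma~\ref{lem:two}(a) gives $\Psi\leq1$, and $\zeta\leq1+p$. The right sides of \eqref{eq:rev1} and \eqref{eq:rev2} are therefore at least
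\[
2p-(1+p)+\tfrac23=p-\tfrac13>0
\quad\text{and}\quad
3p-\tfrac{14}9(1+p)+\tfrac{10}9=\tfrac{13p-4}9>0 .
\]

In (B), Lemma~\ref{lem:two}(b) gives $\Psi\leq\frac23$, and $\zeta\leq1$. So the right side of \eqref{eq:rev1} is nonnegative. In \eqref{eq:rev2} we also keep the term $v=j$, which equals $r_i(T-j)$, and get
\[
N'(3S'-2S)\geq F+r_i(T-j)-\tfrac{11}9+\tfrac{10}9 .
\]
If $j$ is the blocker of $k$, then $F\geq1$. If not, then in $T-j$ agent $i$ loses only to $k$, and $k$ still has a loss. In that case $T-j$ is open and $i$ is a contender in it, so $r_i(T-j)\geq\frac2{11}>\frac19$ by Lemma~\ref{lem:single}(b). Either way $2S\leq3S'$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
DSTC is Theorem~\ref{thm:dstc}. The first two inequalities of \eqref{eq:four} give $G\leq4G$ and $L\leq4L$. Hence $G,L\geq0$, and IBR is monotone. The last two say that IBR is 2-$\mnm$-$3/2$.

Every manipulation by a pair is a move from $T$ to $T'$ as above, once the new winner of the match is named $i$. The joint gain is $G-L=S'-S$, and the larger sacrifice is $\max\{-G,L\}=L$. By \eqref{eq:four},
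\[
G-L\leq L\qquad\text{and}\qquad S'-S\leq S'/3\leq1/3 .
\]
For $\lambda\geq1$ the first bound suffices. For $0\leq\lambda<1$, combining the bounds with coefficients $\lambda$ and $1-\lambda$ shows that the joint gain is at most $\lambda L+(1-\lambda)/3$. This is at most $\lambda L+\alpha$ whenever $\lambda\geq1-3\alpha$. \qed
\end{proof}

\section{Discussion}

Against pairs of agents, the 3-cycle accounts for the entire worst-case conflict between fairness and non-manipulability, whether fairness means CC, TCC, or DSTC. Since one rule is optimal for every $\lambda$, the designer does not need to know how selfish the agents are.

Our results have two limits. First, they do not address cover consistency, the remaining fairness notion of~\cite{PSX24}, which excludes any agent $j$ beaten by someone who also beats everyone that $j$ beats. Take four agents where the lower-numbered agent wins each match, except that $4$ beats $1$. IBR returns $\frac1{213}(103,44,11,55)$, although agent $2$ covers agent $3$. Second, they concern only pairs. Ding, Li, and Wang~\cite{DLW26} define non-manipulability for $\lambda$ for larger coalitions, and we make no claim about IBR in that setting.

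\begin{thebibliography}{9}
\bibitem{AK10}
Altman, A., Kleinberg, R.: Nonmanipulable randomized tournament selections. In: AAAI (2010)

\bibitem{APT09}
Altman, A., Procaccia, A.D., Tennenholtz, M.: Nonmanipulable selections from a tournament. In: IJCAI, pp. 27--32 (2009)

\bibitem{DLW26}
Ding, K., Li, B., Wang, F.: How well can strategyproof tournament rules resist pairwise manipulation? arXiv:2609.07062 (2026)

\bibitem{MSS24}
Mik\v{s}an\'ik, D., Schvartzman, A., Soukup, J.: On approximately strategy-proof tournament rules for collusions of size at least three. arXiv:2407.17569 (2024)

\bibitem{PSW25}
Pennock, D., Schoepflin, D., Wang, K.: Strategyproof tournament rules for teams with a constant degree of selfishness (2025)

\bibitem{PSX24}
Pennock, D., Schvartzman, A., Xue, E.: Toward fair and strategyproof tournament rules for tournaments with partially transferable utilities. arXiv:2408.10346 (2024)

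\bibitem{SSW17}
Schneider, J., Schvartzman, A., Weinberg, S.M.: Condorcet-consistent and approximately strategyproof tournament rules. In: ITCS (2017)

\bibitem{SWZZ20}
Schvartzman, A., Weinberg, S.M., Zlatin, E., Zuo, A.: Approximately strategyproof tournament rules: On large manipulating sets and cover-consistence. In: ITCS (2020)
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

Each bound below is proved by induction on the number of agents, in the same way. For open $T$, equation \eqref{eq:rule} writes $r(T)$ as a weighted average of \emph{stopping terms} $e_u$, of mass $w_u(T)$, and \emph{deletion terms} $r(T-v)$, of mass $1$. To bound a linear function of $r(T)$ by a constant $\theta$, we may discard any deletion terms to which the induction hypothesis applies. It then suffices to check the weighted average of the terms that we keep. We always keep all stopping terms.

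The \emph{value} of a term is the linear function evaluated on it. The \emph{total value} of a set of terms is the sum of mass times value. The \emph{excess} of a term is its mass times $(\text{value}-\theta)$.

We repeatedly use the following observation. If $j$ is the only agent who beats $i$, then nobody other than $j$ can be undefeated. The tournament is therefore open as long as $j$ has a loss.

\subsection{Proof of Lemma~\ref{lem:single}}

\emph{(a)} Let $i$ have a loss. If $T$ is not open, then $r_i(T)=0$. So let $T$ be open and take $\theta=5/9$. Deleting $i$ has excess $-5/9$.

If $i$ is not a contender, she retains a loss after any other deletion, and we discard those terms. Since $w_i\leq1$, the stopping terms have excess at most $4/9$. The total excess is negative.

If $i$ is a contender with blocker $j$, we also keep the deletion of $j$, which has excess $4/9$. Since $w_i\leq1+p<3/2$ and $w_j\geq1$, the total excess is at most
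\[
-\tfrac59+\tfrac49+\tfrac32\cdot\tfrac49-\tfrac59=0 .
\]

\medskip\noindent\emph{(b)} Let $i$ be a contender with blocker $j$. Type 3 is covered by Theorem~\ref{thm:dstc}, so assume $W\leq2+p$. Keep the deletions of $i$ and $j$ and, if $j$ is a contender, the deletion of her blocker. Any other deletion leaves an open tournament in which $i$ is a contender. The kept terms have mass at most $5+p=60/11$, and the deletion of $j$ has value $1$. Their average is at least $11/60>2/11$.

\medskip\noindent\emph{(c)} Let $a$ be the leader and $c$ her blocker, and take $\theta=1/3$. Keep the deletions of $a$ and $c$, which have values $0$ and $1$. If $c$ has exactly two losses, keep also the deletions of the two agents who beat her. Each of these leaves $a$ a contender in an open tournament, so it has value at least $2/11$ by (b). After any other deletion, $a$ is still the leader. Only $a$ and $c$ have weight, with $w_a\geq p$ and $w_c=1$. The total excess is at least
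\[
\tfrac23p-\tfrac13-\tfrac13+\tfrac23+2\left(\tfrac2{11}-\tfrac13\right)=0 .
\]

\medskip\noindent\emph{(d)} Take $\theta=p$. The deletions of $a$ and $c$ have values $0$ and $1$. Since $c$ has at least two losses, $T-b$ is open and $a$ is a contender in it. So the deletion of $b$ has value at least $2/11$.

Let $v\notin\{a,b,c\}$. In $T-v$ the agents $a,b,c$ still form a cycle, and everyone else loses to both $a$ and $b$. Thus $T-v$ has type 2 with leader $a$, unless the agents who beat $c$ in $T$ are exactly $b$ and $v$. This exception occurs for at most one $v$. It gives a tournament of type 3, and hence value $1/3$. The total excess of the kept terms is at least
\[
(1+p)(1-p)-p-p+(1-p)+\left(\tfrac2{11}-p\right)+\left(\tfrac13-p\right)=\tfrac{13}{363}>0 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

If $T$ is not open, then $j$ is undefeated and $(x,y)=(0,1)$. If $T$ has type 3, then $(x,y)=(1/3,1/3)$. Both points satisfy all four inequalities.

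The hypotheses of (a) and of (b) survive the deletion of any $v\notin\{i,j\}$, so any such term may be discarded. Deleting $j$ contributes $(1,0)$ to $(r_i,r_j)$. Deleting $i$ contributes $(0,z)$, where $z=r_j(T-i)$. Since $T$ is open and $j$ beats $i$, agent $j$ has a loss in $T-i$, so $0\leq z\leq5/9$.

Three cases remain. The table lists the mass $M$ of the kept terms and their total values $X$ for $i$ and $Y$ for $j$.
\[
\begin{array}{c|c|c|c|c|c}
\text{Type}&(i,j)&\text{Kept deletions}&M&X&Y\\ \hline
1&(a,c)&a,\,c&\ 3+p\ &\ 1+p\ &1+z\\
2&(a,c)&a,\,c&4+p&2+p&1\\
2&(b,a)&a,\,b,\,c&5+p&1&\ 2+p+z
\end{array}
\]
In the second row $z=0$, because $b$ is undefeated in $T-a$. In the third row, deleting $c$ makes $a$ undefeated, and $z=r_a(T-b)\geq2/11$ by Lemma~\ref{lem:single}(b).

In every row, $X+2Y\geq M$. In the first two rows, $X+Y\geq M-1\geq\frac23M$. In the third,
\[
X+Y\geq3+\tfrac5{11}+\tfrac2{11}=\tfrac{40}{11}=\tfrac23M .
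\]
Finally, using $p\leq1/2$, the three values of $2X+Y$ satisfy
\[
3+2p+z\leq\tfrac43(3+p),\qquad 5+2p\leq\tfrac43(4+p),\qquad 4+p+z\leq5+p .
\]
This proves (a). Only the third row meets the hypothesis of (b), and there $2X+Y\leq M$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

All values refer to the function $2r_i+r_j$. If $T$ is not open, then $r_i(T)=0$, so (a) holds and (b) does not apply. Let $T$ be open. It does not have type 3, since in that type nobody has exactly two losses. By Lemmas~\ref{lem:single}(a) and~\ref{lem:one}(a), the deletions of $i$, $j$, and $k$ have the respective values
\begin{equation}\label{eq:three}
z:=r_j(T-i)\leq\tfrac59,\qquad 2r_i(T-j)\leq\tfrac{10}9,\qquad 2r_i(T-k)+r_j(T-k)\leq\tfrac43 .
\end{equation}

\medskip\noindent\emph{(a)} Take $\theta=1$ and discard all other deletions. The three kept deletions have total excess at most $z-5/9\leq0$. If $w_i=0$, then every stopping term of positive mass has value at most $1$, and we are done.

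Otherwise $i=c$, because $i$ is not a contender. Then $w_i=1$, the leader $a$ differs from $i$ and $j$, and $a$ is undefeated in $T-i$. Hence $z=0$. The stopping terms of $i$ and $a$ have excess $1$ and at most $-p$. The total excess is at most $-\frac59+1-p=-\frac1{99}$.

\medskip\noindent\emph{(b)} Let $u$ be the blocker of $k$. Since $k$ beats $i$, we have $u\neq i$. There are four cases. In each of them, the discarded deletions leave $i,j,k,u$ in place and leave $u$ with a loss, so the induction hypothesis applies to them. We check that the kept terms have total value at most $2/3$ of their mass.

\smallskip\noindent\emph{Case 1: $u\neq j$, and $u$ is not a contender.}
Agent $i$ beats $u$. Keep the deletions of $i,j,k,u$. Deleting $u$ makes $k$ undefeated and has value $0$. Since $k$ is the leader, only $k$ and $u$ have weight, and the stopping terms have value $0$. By \eqref{eq:three} the total value is at most $3$, while the mass is at least $5$.

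\smallskip\noindent\emph{Case 2: $u\neq j$, and $u$ is a contender.}
Again $i$ beats $u$, so $T$ has type 2 with $(a,b,c)=(u,k,i)$. Keep the deletions of $i,j,k,u$. Deleting $i$ makes $u$ undefeated, and deleting $u$ makes $k$ undefeated, so both have value $0$. The tournament $T-j$ has type 3 with contenders $i,k,u$, so deleting $j$ has value $2/3$. The stopping terms have total value $2$. The total value is at most $\frac23+\frac43+2=4$, and the mass is $6+p$.

\smallskip\noindent\emph{Case 3: $u=j$, and $j$ is not a contender.}
Here $(a,c)=(k,j)$, and $j$ has at least two losses. Keep the deletions of $i,j,k$. Deleting $j$ makes $k$ undefeated and has value $0$. The stopping terms have total value $1$. The mass is at least $4+p$, and the total value is at most
\[
\tfrac59+\tfrac43+1=\tfrac{26}9<\tfrac{98}{33}=\tfrac23(4+p).
\]

\smallskip\noindent\emph{Case 4: $u=j$, and $j$ is a contender.}
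Now $T$ has type 2 with $(a,b)=(j,k)$ and $c\notin\{i,j,k\}$. Keep the deletions of $i,j,k,c$. Deleting $j$ has value $0$, and deleting $c$ has value $1$. Deleting $k$ has value at most $1$ by Lemma~\ref{lem:one}(b). The stopping terms have total value $1+p$. The mass is $6+p$, and the total value is at most
\[
\tfrac59+1+1+(1+p)=\tfrac{397}{99}<\tfrac{426}{99}=\tfrac23(6+p).
\]
This completes the proof. \qed

\end{document}
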